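\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}

\title{Consistent Generative Classifiers under Gaussian Outliers\\ with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative classifier handles noisy labels by robustly fitting a Gaussian to the features of each class. Standard robust estimators leave a bias that more data does not remove. We show how to remove it in time polynomial in the dimension $d$, provided that the outliers are Gaussian with arbitrary centers and with covariance at least the unknown clean covariance. For every fixed clean fraction $\alpha$, we estimate the covariance to relative Frobenius error $\eps$ and return at most $1/\alpha$ means, one of which has Mahalanobis error $\eps$, in time $d^{O(1/\alpha^2)}\exp(\poly(1/\eps))$. The previous efficient algorithm for this model required the covariance to be known. If the variance of the outliers exceeds the clean variance by an average relative amount $\gamma\gtrsim\sqrt{\log(d/\alpha\eps)/d}$, a soft version of the minimum covariance determinant iteration finds both parameters in time $\poly(d,1/\alpha,1/\eps)$. Both running times also depend polylogarithmically on a prior bound on the spectrum. Finally, for small fixed $\alpha$ and $\gamma\le d^{-1/2-c}$, statistical query algorithms have complexity $d^{\Omega(c/\alpha^2)}$. For such algorithms, the exponent $1/\alpha^2$ and the threshold $d^{-1/2+o(1)}$ are therefore optimal.
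\end{abstract}

\section{Introduction}

Networks trained on noisy labels often retain well clustered hidden features. \citet{lee2019} exploit this with their Robust Generative classifier (RoG). It models the classes as Gaussians with a tied covariance, regards mislabeled examples as outliers, and fits the parameters with the minimum covariance determinant (MCD) estimator. Their supporting theorem asserts that if the outliers are more widely scattered than the clean examples, then the estimation error tends to \emph{zero}, even when most labels are wrong. They leave open how far its assumptions can be relaxed.

There are three obstacles to such a guarantee. First, MCD is NP-hard \citep{bernholt2006}. Second, the published proof applies the law of large numbers to a subset chosen from the data. Its conclusion about the covariance fails even without outliers, since the raw MCD covariance converges to a strict fraction of the true one \citep{butler1993}. Third, a condition on the outlier variance alone cannot suffice. For small $\theta$, the laws $\N(0,1)$ and $\N(\theta,1)$ can be contaminated into the same distribution, and a common remote component makes the outlier variance as large as one likes.

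The generative model itself supplies the missing assumption. A mislabeled example belongs to some other class, seen or unseen, so it too is Gaussian, with a different center and a covariance at least as large. We allow the centers to have an arbitrary law. This is the \emph{mean-shift} contamination model, in which consistent estimation is possible. In high dimension, however, the known efficient estimator must be given the covariance \citep{dikp2025}, and for learned features the covariance is unknown.

We give estimators that need no such knowledge, and we determine what scatter contributes.
\begin{itemize}
\item \emph{Scatter is not needed for consistency} (Theorem~\ref{th:main}). For each fixed clean fraction $\alpha$, the clean Gaussian can be learned to total variation error $\eps$ in time $d^{O(1/\alpha^2)}\exp(\poly(1/\eps))$. The answer is unique when $\alpha>1/2$. Otherwise the covariance is unique and there are at most $1/\alpha$ candidate means.
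\item \emph{A little scatter makes the problem fully polynomial} (Theorem~\ref{th:scatter}). A relative excess variance of about $d^{-1/2}$ suffices for a unique answer in time $\poly(d,1/\alpha,1/\eps)$.
\item \emph{Polynomially less scatter does not} (Theorem~\ref{th:lower}). Below this threshold, statistical query algorithms need an exponent of order $1/\alpha^2$.
\end{itemize}
In particular, tied Gaussian classes can be classified with excess risk $\eps$ in time $\poly(d,k)$ for every fixed $\eps$, where $k$ is the number of classes. This holds under class-conditional label flips and Gaussian open-set noise that leave a fixed majority of each labeled group correct. No separation between the classes is required (Corollary~\ref{cor:lda}).

The main new tool is a filter whose weights vary slowly. Ordinary filters cut through the outlying Gaussians and so destroy the structure that makes consistency possible. Ours bounds the low-degree moments independently of $d$, yet changes the shape of every Gaussian component only slightly, wherever it is centered.

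\section{Related work}

Under arbitrary contamination, a Gaussian can be learned efficiently up to an error that depends on the outlier fraction and cannot be removed \citep{dkklms2016,lai2016}. When outliers are the majority, list decoding gives coarse estimates of the mean \citep{csv2017} and of the covariance \citep{ivkov2022,dklpp2023}. We use two of these results for initialization.

In one dimension, the mean-shift model is the empirical null problem of \citet{efron2004}. Its theory, including unknown variance, is due to \citet{cai2010}, \citet{carpentier2021} and \citet{kotekal2025}. The last paper shows that a constant outlier fraction below $1/2$ forces $\exp(\Omega(1/\eps^2))$ samples. The closest work to ours is \citet{dikp2025}, who estimate the mean in time $\poly(d)\exp(O(1/\eps^2))$ when the covariance is known and clean examples are the majority. To our knowledge, no algorithm subexponential in $d$ was known to reach arbitrarily small error with unknown covariance.

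Several ingredients are borrowed. Our Fourier tests follow \citet{cai2010} and \citet{kotekal2025}. Filtering with polynomials appears in \citet{dks2018}. Extracting a small subspace from moment tensors and searching it exhaustively is used for mixtures by \citet{bakshi2022} and \citet{anderson2024}. Gaussian reweighting appears in \citet{windham1995}, \citet{fujisawa2008}, \citet{brubaker2008} and \citet{dikp2025}. Algorithm~\ref{alg:soft} is essentially the iteration of the first two papers applied to pairwise differences, and our contribution there is its global analysis. The fact that distances distinguish Gaussians of different radii goes back at least to \citet{arora2001}. The lower bound builds on the hidden-direction construction of \citet{dks2017}, which was adapted to list decoding by \citet{dkpps2021}.

\section{Consistent Inference via Smooth Reweighting}

We first estimate the Gaussian of a single labeled group, and return to classification in Section~\ref{sec:lda}. Running times count operations on real numbers.

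\subsection{Contamination Model and Consistent Estimation}

The features $X\in\R^d$ carrying a given label are independent and identically distributed as follows. The parameters $\alpha\in(0,1)$, $\gamma\in[0,1]$ and $\Lambda\ge2$ are known.
\begin{itemize}
\item[($\mathcal A1$)] With probability at least $\alpha$, the example is clean and has law $\N(\mu,\Sigma)$.
\item[($\mathcal A2$)] Otherwise it is drawn from $\N(z,\Sigma+\Sigma^{1/2}G\Sigma^{1/2})$. The pair $(z,G)$ has an arbitrary unknown law subject to $0\preceq G\preceq I$ and $\tr G\ge\gamma d$.
\item[($\mathcal A3$)] $\Lambda^{-1}I\preceq\Sigma\preceq\Lambda I$.
\end{itemize}
Any further outlier variance can be absorbed into $z$. Thus $\gamma=0$ is the most general case, and it says exactly that
\begin{equation}\label{eq:model}
X=M+Z,\qquad Z\sim\N(0,\Sigma)\text{ independent of }M,\qquad \Pr(M=\mu)\ge\alpha .
\end{equation}
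We call $\widehat\mu$ and $\widehat\Sigma$ \emph{$\eps$-accurate} if, respectively,
\[
\|\Sigma^{-1/2}(\widehat\mu-\mu)\|\le\eps,\qquad \|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F\le\eps .
\]
Throughout, $\eps\le1/2$. Together these conditions imply total variation error $O(\eps)$.

\begin{theorem}\label{th:main}
Assume ($\mathcal A1$)--($\mathcal A3$) with $\gamma=0$. There are a constant $C=C(\alpha)$ and an algorithm with
\begin{align*}
\text{sample size}\quad& d^{O(1/\alpha^2)}\eps^{-C}\poly(\log\Lambda)+\exp(C/\eps^2),\\
\text{running time}\quad& d^{O(1/\alpha^2)}\exp(\eps^{-C})\poly(\log\Lambda),
\end{align*}
that returns one matrix and at most $\lfloor1/\alpha\rfloor$ vectors. With probability at least $0.9$, the matrix and at least one of the vectors are $\eps$-accurate.
\end{theorem}

The list size is optimal, as an equal mixture of $\lfloor1/\alpha\rfloor$ distant Gaussians shows. For $\alpha>1/2$, the term $\exp(C/\eps^2)$ is optimal up to the constant \citep{kotekal2025}. The running time is not polynomial in that term, so the algorithm of \citet{dikp2025} remains faster when $\Sigma$ is known.

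The proof is in Appendix~\ref{app:main}, and its idea is as follows. After a coarse whitening, we reweight the data so that its Hermite moment tensors of degree $O(1/\alpha^2)$ have Frobenius norm independent of $d$. Outside a subspace of bounded dimension, every projection then has nearly standard Gaussian moments. Because the weights vary slowly, the reweighted data still has essentially the form \eqref{eq:model}. The projection of $M$ must therefore have nearly Gaussian moments too. But it has an atom of mass about $\alpha$, which is possible only if its variance is nearly zero. A similar argument for quadratic forms confines $\Sigma$ to a space of matrices of bounded dimension. We enumerate these spaces and test the candidates.

\subsection{Soft Concentration Steps for Scattered Outliers}

RoG approximates MCD by the concentration steps of \citet{rousseeuw1999}, which keep the points of smallest Mahalanobis distance and recompute their covariance. Algorithm~\ref{alg:soft} uses Gaussian weights in place of a hard cut. It also works with differences of pairs, so that there is no center to initialize.

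\begin{algorithm}[t]
\caption{Soft concentration steps.}\label{alg:soft}
\begin{algorithmic}[1]
\STATE Set $L=\log\frac{2d}{\alpha\eps}$, $\beta=\frac{128L}{\gamma d}$, $\eta=\frac{\eps}{100d}$ and $S=\Lambda I$.
\FOR{$O(d\log\Lambda+\log(1/\eps))$ iterations}
\STATE Draw fresh pairs $(X_i,X_i')$. Put $Y_i=S^{-1/2}(X_i-X_i')/\sqrt2$ and $\omega_i=e^{-\beta\|Y_i\|^2/2}$.
\STATE $S\leftarrow S^{1/2}\Big((1+\beta)\dfrac{\sum_i\omega_iY_iY_i^\top}{\sum_i\omega_i}+\eta I\Big)S^{1/2}$.
\ENDFOR
\STATE On fresh pairs, let $m$ be the coordinatewise $\omega$-weighted median of $S^{-1/2}(X_i+X_i')/2$.
\STATE Return $\widehat\mu=S^{1/2}m$ and $\widehat\Sigma=S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:scatter}
Assume ($\mathcal A1$)--($\mathcal A3$) with
\[
\gamma\ge128\sqrt{\frac{\log(2d/\alpha\eps)}{d}} .
\]
With $\poly(d,1/\alpha,1/\eps,\log\Lambda)$ samples and time, Algorithm~\ref{alg:soft} returns $\eps$-accurate $\widehat\mu$ and $\widehat\Sigma$ with probability at least $0.9$.
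\end{theorem}

Since $\gamma\le1$, this is a high-dimensional statement: it needs $d\gtrsim\log(1/\alpha\eps)$. The excess variance may be concentrated in about $\sqrt d$ directions that differ from one outlier to the next. The proof, in Appendix~\ref{app:scatter}, shows that every iterate dominates $\Sigma$ and that its determinant decreases until it is close to $\det\Sigma$.

\subsection{From Estimation to Classification}\label{sec:lda}

Suppose that test features come from $k$ equally likely classes $\N(\mu_c,\Sigma)$. Let training labels be flipped with probabilities that depend only on the true class. Let the training set also contain any number of unseen Gaussian classes with covariance at least $\Sigma$, labeled in the same class-conditional way. Then each labeled group has the form \eqref{eq:model}.

\begin{corollary}\label{cor:lda}
Assume that the features labeled $c$ satisfy ($\mathcal A1$)--($\mathcal A3$) with clean law $\N(\mu_c,\Sigma)$, for every $c$. Assume also that either $\alpha>1/2$ is fixed or $\gamma$ satisfies the condition of Theorem~\ref{th:scatter}. Then $O(\log k)$ runs per class of the corresponding estimator give, with probability at least $0.9$, a linear classifier whose clean risk exceeds the Bayes risk by $O(\eps)$.
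\end{corollary}

To see this, keep for each class a run whose parameters are within $O(\eps)$ of those of most other runs. With probability $0.9$, all the retained estimates are $O(\eps)$-accurate. Use any one of the retained matrices as the tied covariance. The fitted joint law of feature and label is then within $O(\eps)$ of the true one in total variation, so its Bayes rule has excess risk $O(\eps)$.

\section{Computational Lower Bound}

A statistical query (SQ) algorithm sees the data only through expectations of functions with values in $[-1,1]$, each answered up to an additive tolerance.

\begin{theorem}\label{th:lower}
Fix $c\in(0,1/2)$ and $\alpha\le1/9$. Let $d$ be sufficiently large and $\gamma\le d^{-1/2-c}$. Suppose that an SQ algorithm returns a $\frac15$-accurate covariance with probability $0.9$ whenever ($\mathcal A1$)--($\mathcal A3$) hold with $\Lambda=2$ and $G=\gamma I$. Then it makes $\exp(d^{\Omega(1)})$ queries or uses tolerance $d^{-\Omega(c/\alpha^2)}$.
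\end{theorem}

The proof is in Appendix~\ref{app:lower}. It matches moments twice: once to hide the direction in which the outliers are shifted, and once to hide their excess variance.

\section{Conclusion}

When outliers are Gaussian and no narrower than the clean class, the parameters of a generative classifier can be estimated consistently without knowing the covariance, with a list of means if clean examples are not the majority. For a fixed clean fraction the cost is polynomial in the dimension. Excess scatter of order $d^{-1/2}$, up to logarithms, makes it polynomial in $1/\alpha$ and $1/\eps$ as well. Our results are theoretical, and they do not cover label noise that depends on the individual feature vector. It remains open whether the running time in Theorem~\ref{th:main} can be made polynomial in its sample size.

\appendix
\clearpage
\begin{center}{\bf\Large Supplementary Material}\end{center}

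\section{Preliminaries}

For matrices, $\|\cdot\|$ is the operator norm and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

\medskip\noindent{\bf Gaussian weights.} For $Y\sim\N(m,B)$ and $P\succeq0$, completing the square gives
\begin{equation}\label{eq:laplace}
\E e^{-Y^\top PY/2}=\det(I+PB)^{-1/2}\exp\big(-\tfrac12m^\top(I+PB)^{-1}Pm\big).
\end{equation}
The last factor is at most $1$. The reweighted law is Gaussian with mean $(I+BP)^{-1}m$ and covariance $(B^{-1}+P)^{-1}$. Since $(1+x)^2\le(1+2x)e^{x^2}$ for $x\ge0$, we also have
\begin{equation}\label{eq:relvar}
\frac{\det(I+PB)}{\det(I+2PB)^{1/2}}\le\exp\big(\tfrac12\|B\|^2\|P\|_F^2\big).
\end{equation}

\noindent{\bf Polynomials.} Under any Gaussian law, the $L^q$ norms, $1\le q<\infty$, of a polynomial of degree at most $t$ are equivalent, with constants depending only on $q$ and $t$ \citep[Chapter~5]{janson1997}. We refer to this as hypercontractivity. For a polynomial $p$, the notation $\|p\|$ means its norm in $L^2(\N(0,I))$. Expanding in Hermite polynomials gives $\E_{\N(0,I)}\|\nabla^jp\|_F^2\le t^j\|p\|^2$. The Hermite tensor $\mathrm{He}_j(x)$ is the symmetric tensor with $\langle\mathrm{He}_j(x),u^{\otimes j}\rangle=\sqrt{j!}\,h_j(u\cdot x)$ for unit $u$, where the $h_j$ are the orthonormal Hermite polynomials.

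\medskip\noindent{\bf Atoms and moments.} For $r\ge1$ and all real $a$,
\begin{equation}\label{eq:christoffel}
\sum_{j=0}^{2r}h_j(a)^2\ge\frac{\sqrt r}2,\qquad\sum_{j=0}^{2r}h_j(0)^2\le3\sqrt r .
\end{equation}
Indeed, $h_n'=\sqrt n\,h_{n-1}$ and $h_n''=ah_n'-nh_n$ give $(h_n^2+h_{n-1}^2)'=2ah_{n-1}^2$. Hence $h_{2i}^2+h_{2i-1}^2$ is smallest at $0$, where it equals $\binom{2i}i4^{-i}\in[\frac1{2\sqrt i},\frac1{\sqrt i}]$. Summing over $i\le r$ proves both bounds.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We use the representation \eqref{eq:model}, which is preserved by affine maps. A system of affine coordinates is a \emph{warm start} if, in those coordinates,
\begin{equation}\label{eq:warm}
\|\mu\|\le K,\qquad\Sigma\succeq I/K,\qquad\|\Delta\|_F\le K,\qquad\text{where }\Delta=\Sigma-I .
\end{equation}
The number $K\ge1$ will depend only on $\alpha$. In this appendix, $C$ and $c$ denote positive constants that depend only on $\alpha$ and $K$ and may change from line to line.

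Every step uses fresh samples. Each of our estimates is built from averages of bounded variables or from a median of means, so its failure probability can be reduced at logarithmic cost. We assume below that all estimates succeed. A subroutine run in coordinates that are not a warm start is stopped if it exceeds its stated budget.

\subsection{Main argument}

We use three lemmas, which are proved in the following subsections. Put $r=\lceil64/\alpha^2\rceil$ and $t=4r$. Let $\mathcal H$ be the space of polynomials of degree at most $t$, and let $N=\dim\mathcal H\le(d+1)^t$.

\begin{lemma}[Smooth filter]\label{lem:filter}
Assume \eqref{eq:warm} and let $\kappa\le1/2$. With $N^{O(1)}\kappa^{-C}$ samples and time, one can compute a function $w:\R^d\to(0,1]$ such that
\begin{itemize}
\item[(a)] $\log w$ is $2\kappa$-Lipschitz;
\item[(b)] $\E w(\mu+Z)\ge1/2$;
\item[(c)] for all $p\in\mathcal H$ with $\|p\|=1$, we have $\E[w(X)p(X)^2]\le C\kappa^{-2t}$ and $\sup_xw(x)p(x)^2\le CN\kappa^{-2t}$.
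\end{itemize}
\end{lemma}

\begin{lemma}[Subspaces]\label{lem:subspace}
Assume \eqref{eq:warm} and let $\delta\le1/2$. With $d^{O(1/\alpha^2)}\delta^{-C}$ samples and time, one can compute a subspace $V\subseteq\R^d$ and a space $\mathcal W$ of symmetric matrices, both of dimension at most $\delta^{-C}$, with the following property. If $\Pi$ is the projection onto $V^\perp$, then $\|\Pi\mu\|\le\delta$, and $\Pi\Delta\Pi$ is within Frobenius distance $\delta$ of $\mathcal W$.
\end{lemma}

\begin{lemma}[Selection]\label{lem:select}
Let $\delta=c\eps^2$ with $c$ sufficiently small. Suppose we are given $n$ vectors and $n$ positive definite matrices, including a $\delta$-accurate vector $\mu_*$ and a $\delta$-accurate matrix $\Sigma_*$. With $\exp(C/\eps^2)\log(2nd)$ samples and $\poly(d)\,n^C\exp(C/\eps^2)$ time, one can produce the output required in Theorem~\ref{th:main}. No warm start is needed.
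\end{lemma}

\noindent{\bf Refining a warm start.} Assume \eqref{eq:warm}, apply Lemma~\ref{lem:subspace}, and put $m=\max(1,\dim V)$. We still have to locate $\Delta g$ for $g\in V$. Let $a=K+1$ and $b=(2K+1)^2+K+1$. For each $g$ in an orthonormal basis of $V$, accept each sample $x$ with probability $\exp(-(g\cdot x-a)^2/2b)$. By Jensen's inequality, a clean sample is accepted with probability at least $1/2$. The accepted samples again satisfy \eqref{eq:model}, with clean fraction $\alpha/2$ and parameters
\[
\mu_g=\mu+\frac{a-g\cdot\mu}{b+g^\top\Sigma g}\,\Sigma g,\qquad\Sigma_g=(\Sigma^{-1}+gg^\top/b)^{-1}.
\]
These parameters satisfy \eqref{eq:warm} with a larger constant, and the coefficient of $\Sigma g$ is at least $1/(b+K+1)$.

Apply Lemma~\ref{lem:subspace} with accuracy $\delta/\sqrt m$ to each of these distributions and to the original one. Let $V'$ be the sum of $V$ and the resulting subspaces of $\R^d$. Both $\mu_g$ and $\mu$ are within $\delta/\sqrt m$ of $V'$, so $\Delta g=\Sigma g-g$ is within $C\delta/\sqrt m$ of $V'$. With $\Pi_V=I-\Pi$, we have
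\[
\Delta=\Pi\Delta\Pi+\Delta\Pi_V+\Pi_V\Delta-\Pi_V\Delta\Pi_V .
\]
Thus $\Delta$ is within Frobenius distance $C\delta$ of the sum of $\mathcal W$ and the space of symmetric matrices supported on $V'$. This sum has dimension at most $\delta^{-C}$. Take $\delta$-nets of the balls of radius $K$ in this space and in $V$. Since $\Sigma\succeq I/K$, they yield $\exp(\delta^{-C})$ candidates, among them a $C\delta$-accurate mean and a $C\delta$-accurate covariance.

Given a list of coordinate systems that contains a warm start, we pool the candidates from all of them and apply Lemma~\ref{lem:select}. We call this procedure \emph{refinement}. It meets the bounds of Theorem~\ref{th:main}, so it remains to construct the list.

\medskip\noindent{\bf Finding a warm start.} We use two published algorithms. Each takes a sample of size $\poly(d/\alpha)$ in which a fraction $\alpha/2$ is drawn from $\N(\mu,\Sigma)$ and the rest is arbitrary. Each runs in polynomial time and succeeds with high probability, which can be amplified by pooling repeated runs.
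\begin{itemize}
\item \citet{dklpp2023} return $O(1/\alpha)$ matrices, one of which satisfies $\|H^{-1/2}\Sigma H^{-1/2}-I\|_F\le\poly(1/\alpha)$.
\item Given $\sigma$ with $\Sigma\preceq\sigma^2I$, \citet{csv2017} return $O(1/\alpha)$ vectors, one of which is within $\sigma\poly(1/\alpha)$ of $\mu$.
\end{itemize}
The first guarantee allows $A=H^{-1/2}\Sigma H^{-1/2}$ to have a few tiny eigenvalues, which we now repair. We process every listed matrix and analyze the successful one.

First lower to $2\Lambda$ all eigenvalues of $H$ that exceed $2\Lambda$. The compression of $A$ to their eigenspace is at most $I/2$, both before and after this change. That eigenspace therefore has dimension at most $C$, and $A$ changes by a matrix of bounded rank and bounded norm. Now $\|A-I\|_F\le K_0$ for a constant $K_0\ge1$, and $A\succeq I/(2\Lambda^2)$.

We maintain coordinates in which the clean covariance $A$ satisfies
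\begin{equation}\label{eq:inv}
\|A-I\|_F\le4K_0,\qquad A\text{ has at most }4K_0^2\text{ eigenvalues below }1/2 .
\end{equation}
This holds initially. Add independent $\N(0,I)$ noise to the data and divide by $\sqrt2$. The clean covariance becomes $(A+I)/2$, so centering at one of the vectors given by \citet{csv2017} produces a warm start for the modified data. Refinement with a small constant accuracy gives $\widehat A$ with $\|\widehat A-A\|_F\le0.01$.

If $\widehat A\succeq0.02I$, then $A\succeq0.01I$. One more call to the algorithm of \citet{csv2017} then gives a list containing a warm start for the original data, and we stop.

Otherwise $\lambda:=\lambda_{\min}(A)\le0.03$. Form $\widehat H$ from $\widehat A$ by raising all eigenvalues below $1/4$ to $1/4$, and whiten by $\widehat H$. Let $A'=\widehat H^{-1/2}A\widehat H^{-1/2}$. At most $4K_0^2$ eigenvalues are raised, each by at most $0.26$, so
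\[
\|A'-I\|_F\le4(0.01+0.52K_0)\le4K_0 .
\]
On the span of the remaining eigenvectors, the compression of $A'$ is at least $0.96I$. Hence \eqref{eq:inv} persists. Moreover $\widehat H\preceq A+0.27I$, so $\lambda_{\min}(A')\ge\lambda/(\lambda+0.27)\ge3\lambda$. The process therefore stops after $O(\log\Lambda)$ rounds, and Theorem~\ref{th:main} follows. \done

\subsection{Proof of Lemma~\ref{lem:filter}}

For $x\in\R^d$, define a positive semidefinite quadratic form on $\mathcal H$ by
\[
\Psi_x(p)=\sum_{j=0}^t\kappa^{-2j}\|\nabla^jp(x)\|_F^2 ,
\]
and identify it with its matrix in an orthonormal basis. For $\Theta\succeq0$, put $w_\Theta(x)=1/(1+\langle\Theta,\Psi_x\rangle)$. We show that (a) and (b) hold whenever $\Theta$ has small trace, and then choose $\Theta$ to obtain (c).

\medskip\noindent{\bf Proof of (a).} Since $\nabla^{t+1}p=0$, Cauchy--Schwarz gives
\[
\|\nabla_x\Psi_x(p)\|\le2\kappa\sum_{j<t}\big(\kappa^{-j}\|\nabla^jp\|_F\big)\big(\kappa^{-j-1}\|\nabla^{j+1}p\|_F\big)\le2\kappa\Psi_x(p).
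\]
Summing over an eigendecomposition of $\Theta$ shows that $\|\nabla\log w_\Theta\|\le2\kappa$.

\medskip\noindent{\bf Proof of (b).} Let $\rho$ be the density of $\N(\mu,\Sigma)$ relative to $\N(0,I)$. Let $\sigma_i$ be the eigenvalues of $\Sigma$, and put $a=1/(2K)$. Direct integration gives
\[
\log\E_{\N(0,I)}\rho^{1+a}=\frac{a(1+a)}2\mu^\top(I-a\Delta)^{-1}\mu-\frac12\sum_i\Big(a\log\sigma_i+\log\big(1-a(\sigma_i-1)\big)\Big).
\]
In each summand the terms linear in $\sigma_i-1$ cancel. By \eqref{eq:warm}, the right side is therefore at most $C(\|\mu\|^2+\|\Delta\|_F^2)\le C$. H\"older's inequality and hypercontractivity now give $\E q(\mu+Z)^2\le C\|q\|^2$ for all $q\in\mathcal H$. Applying this to the entries of $\nabla^jp$ yields $\E\Psi_{\mu+Z}\preceq C\kappa^{-2t}I$. Choose $\lambda=c\kappa^{2t}$ so that $\tr\Theta\le\lambda$ implies $\E\langle\Theta,\Psi_{\mu+Z}\rangle\le1$. Jensen's inequality gives (b).

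\medskip\noindent{\bf Proof of (c).} Start from $\Theta_0=\frac\lambda{2N}I$, and maintain $\Theta\succeq\Theta_0$ and $\tr\Theta\le\lambda$. Then $w_\Theta(x)\tr\Psi_x\le2N/\lambda$ for all $x$. This gives the pointwise bound in (c). It also lets us estimate $\Gamma=\E[w_\Theta(X)\Psi_X]$ to operator error $1/\lambda$ with $\poly(N)$ samples.

If the estimate has norm at most $8/\lambda$, stop. Then $\|\Gamma\|\le9/\lambda$, and (c) follows from $\Psi_x(p)\ge p(x)^2$.

Otherwise let $p$ be a top unit eigenvector of the estimate, and put $\Theta'=\Theta_0+\frac\lambda2pp^\top$. Replace $\Theta$ by $(1-h)\Theta+h\Theta'$ with $h=1/(4N^2)$. The variable $D=w_\Theta(X)\langle\Theta'-\Theta,\Psi_X\rangle$ lies in $[-1,2N]$, and $\E D\ge\frac\lambda2p^\top\Gamma p-1\ge2$. The potential $\E\log(w_{\Theta_0}(X)/w_\Theta(X))$ thus increases by
\[
\E\log(1+hD)\ge2h-4N^2h^2=h .
\]
Since $\Theta_0\preceq\Theta\preceq2N\Theta_0$, the potential stays in $[0,\log2N]$. Hence there are at most $4N^2\log2N$ updates. \done

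\subsection{Proof of Lemma~\ref{lem:subspace}}

Take $w$ from Lemma~\ref{lem:filter} with $\kappa=(c\delta)^t$, and write $\E_w$ for expectation under the law of $X$ reweighted by $w$. Let $\bar w(z)=\E w(z+Z)$. Let $\widetilde M$ have the law of $M$ reweighted by $\bar w$, and put $\widetilde X=\widetilde M+Z$ with $Z$ independent of $\widetilde M$. By (b), we have $\E w(X)\ge\alpha/2$ and $\Pr(\widetilde M=\mu)\ge\alpha/2$.

\medskip\noindent{\bf The filter preserves the model.} For every nonnegative $p\in\mathcal H$, we claim that
\begin{equation}\label{eq:decouple}
|\E_wp(X)-\E p(\widetilde X)|\le C\kappa\,\E p(\widetilde X).
\end{equation}
Fix $z$ and let $f(Z)=w(z+Z)/\bar w(z)$, which has mean $1$. By (a) and the Gaussian Poincar\'e inequality, $\Var f\le4\kappa^2\|\Sigma\|(1+\Var f)$. Hence $\Var f\le C\kappa^2$. Cauchy--Schwarz and hypercontractivity give
\[
|\E[(f(Z)-1)p(z+Z)]|\le C\kappa\big(\E p(z+Z)^2\big)^{1/2}\le C\kappa\,\E p(z+Z).
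\]
Averaging over $z$ with the law of $\widetilde M$ proves \eqref{eq:decouple}.

\medskip\noindent{\bf Construction.} For $1\le j\le t$, let $T_j=\E_w\mathrm{He}_j(X)$. By (c), $\|T_j\|_F\le C\kappa^{-t}$, and we can compute $\widehat T_j$ with Frobenius error at most $\kappa$. View each $\widehat T_j$ as a $d\times d^{j-1}$ matrix, and let $V$ be spanned by all their left singular vectors with singular value at least $\kappa$. Next view $\widehat T_4$ as a $d^2\times d^2$ matrix. Let $\mathcal W$ be spanned by the matrices $\Pi(U+U^\top)\Pi$, where $U$ ranges over its singular vectors with singular value at least $\kappa$. Both spaces have dimension at most $C\kappa^{-2t-2}$.

\medskip\noindent{\bf Linear forms.} Let $u\perp V$ be a unit vector. Then $|\langle T_j,u^{\otimes j}\rangle|\le2\kappa$ for $1\le j\le t$. Under $\E_w$, the first $t$ moments of $y=u\cdot X$ are therefore within $C\kappa$ of the moments $m_j$ of $\N(0,1)$. Applying \eqref{eq:decouple} to the nonnegative polynomials $1+y^t$ and $1+y^t+y^j$ shows that the same holds for $u\cdot\widetilde X$.

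Put $v=1-u^\top\Sigma u$. The moments of $u\cdot\widetilde M$ are linear combinations, with bounded coefficients, of those of $u\cdot\widetilde X$. Removing the Gaussian summand in this way gives
\begin{equation}\label{eq:moments}
|\E(u\cdot\widetilde M)^j-m_jv^{j/2}|\le C\kappa\qquad(j\le t),
\end{equation}
where $m_jv^{j/2}$ means $0$ for odd $j$. The case $j=2$ gives $v\ge-C\kappa$.

Suppose that $v>0$. Set $a=u\cdot\mu/\sqrt v$ and
\[
q(y)=\frac{\sum_{j\le2r}h_j(a)h_j(y)}{\sum_{j\le2r}h_j(a)^2}.
\]
Then $q(a)=1$, and $\|q\|^2\le2/\sqrt r\le\alpha/4$ by \eqref{eq:christoffel}. In particular, the coefficients of $q^2$ are at most $C$. The atom of $\widetilde M$, together with \eqref{eq:moments} and $v\le1$, gives
\[
\frac\alpha2\le\E\,q\big(u\cdot\widetilde M/\sqrt v\big)^2\le\frac\alpha4+C\kappa v^{-t/2}.
\]
In either case, $|v|\le C\kappa^{2/t}$. Moreover $\frac\alpha2(u\cdot\mu)^2\le\E(u\cdot\widetilde M)^2\le C\kappa^{2/t}$. Since $u$ was arbitrary,
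\begin{equation}\label{eq:op}
\|\Pi\Delta\Pi\|\le C\kappa^{2/t},\qquad\|\Pi\mu\|\le C\kappa^{1/t}.
\end{equation}

\noindent{\bf Quadratic forms.} Let $U=\Pi U\Pi$ be symmetric and orthogonal to $\mathcal W$, with $\|U\|_F=1$. For $q(x)=x^\top Ux-\tr U$, we have the identity
\[
q(x)^2=\langle U\otimes U,\mathrm{He}_4(x)\rangle+4\langle U^2,\mathrm{He}_2(x)\rangle+2 .
\]
The matrix $U$ is orthogonal to the selected singular vectors of $\widehat T_4$. The matrix $U^2$ is a convex combination of matrices $uu^\top$ with unit $u\perp V$. Hence $\E_wq^2\le2+10\kappa$, and \eqref{eq:decouple} gives $\E q(\widetilde X)^2\le2+C\kappa$.

For every center $z$, \eqref{eq:op} gives $\Var q(z+Z)\ge2\tr(U\Sigma U\Sigma)\ge2-C\kappa^{2/t}$. The squared conditional mean of $q(\widetilde X)$ given $\widetilde M$ thus has expectation at most $C\kappa^{2/t}$. At the atom this reads
\[
\frac\alpha2\big(\mu^\top U\mu+\langle U,\Delta\rangle\big)^2\le C\kappa^{2/t}.
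\]
Using \eqref{eq:op} again, $|\langle U,\Pi\Delta\Pi\rangle|\le C\kappa^{1/t}$. Taking the supremum over $U$ bounds the distance from $\Pi\Delta\Pi$ to $\mathcal W$. Our choice of $\kappa$ makes this distance and $\|\Pi\mu\|$ at most $\delta$. \done

\subsection{Proof of Lemma~\ref{lem:select}}

Let $\xi=c_1\eps^2$ and $\delta\le c_2\xi$, where first $c_1$ and then $c_2$ are chosen small. We use the triangular density and its Fourier transform,
\[
\phi_R(\tau)=\frac{(1-|\tau|/R)_+}R,\qquad\widehat\phi_R(y)=\Big(\frac{\sin(Ry/2)}{Ry/2}\Big)^2 .
\]
For a candidate matrix $S$, put $A=S^{-1/2}\Sigma S^{-1/2}$ and $Y=S^{-1/2}(X-X')/\sqrt2$, where $X'$ is an independent copy of $X$. Then $Y$ is the sum of $\N(0,A)$ and an independent shift. The shift vanishes with probability at least $\alpha^2$, and its characteristic function takes values in $[0,1]$.

We test $S$ against every candidate $S'$, using $E=S^{-1/2}S'S^{-1/2}-I$ to choose the statistics. A test is passed if its estimated statistic lies in $[\alpha^2/8,4]$. We show that $\Sigma_*$ passes all its tests, and that any $S$ passing its tests against $\Sigma_*$ is $\eps$-accurate.

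\medskip\noindent{\bf Tests for the operator norm.} Let $R^2=2\log(32/\alpha^2)/\xi$ and $R'=4R/\alpha^2$. For each $u$ in an orthonormal eigenbasis of $E$, estimate
\[
J_u=\int_{|\tau|\ge R}\phi_{R'}(\tau)\,e^{\tau^2/2}\,\E\cos(\tau u\cdot Y)\,d\tau=\int_{|\tau|\ge R}\phi_{R'}(\tau)\,e^{\tau^2(1-u^\top Au)/2}\,\psi(\tau)\,d\tau
\]
to additive error $\alpha^2/16$. Here $\psi$ is the characteristic function of the projected shift. The variable being averaged is bounded by $e^{R'^2/2}\le\exp(C/\eps^2)$.

Since $\widehat\phi_{R'}\ge0$ and $\widehat\phi_{R'}(0)=1$, we have $\int\phi_{R'}\psi\ge\alpha^2$. The range $|\tau|<R$ contributes at most $2R/R'=\alpha^2/2$. Hence $\int_{|\tau|\ge R}\phi_{R'}\psi\in[\alpha^2/2,1]$.

If $S=\Sigma_*$, then $|1-u^\top Au|\le2\delta\le1/R'^2$. Thus $J_u\in[\alpha^2/4,2]$, and the test is passed. If $|1-u^\top Au|\ge\xi$, then $J_u\ge16$ or $J_u\le\alpha^2/32$, and the test is failed. Consequently, any $S$ that passes these tests against $S'=\Sigma_*$ satisfies
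\begin{equation}\label{eq:pass}
\|E\|\le2\xi,\qquad\|A-I-E\|_F\le2\delta,\qquad\|A-I\|\le3\xi .
\end{equation}

\noindent{\bf Test for the Frobenius norm.} This test is run only if $\|E\|\le2\xi$ and $\|E\|_F\ge\eps/2$. Let $E_0\succeq0$ be the positive or negative part of $E$, whichever has larger Frobenius norm, so that $\|E_0\|_F\ge\eps/3$. Put $b=2+4\log(32/\alpha^2)$ and $P=bE_0/\|E_0\|_F^2$. Then $\|P\|_F\le3b/\eps$, and $\|P\|\le1$ for small $c_1$. The statistic is
\[
J=\det(I+P)^{1/2}\,\E e^{-Y^\top PY/2}.
\]
By \eqref{eq:laplace}, we have $J\in[\alpha^2e^{-\theta/2},e^{-\theta/2}]$, where
\[
\theta=\log\det\big(I+\widetilde P(A-I)\big),\qquad\widetilde P=(I+P)^{-1}P .
\]
Only two cases matter: $S=\Sigma_*$, or $S'=\Sigma_*$ and \eqref{eq:pass} holds. In both, $\|A-I\|\le3\xi$. By \eqref{eq:laplace} and \eqref{eq:relvar}, the relative variance of the variable being averaged is then at most $\exp(C/\eps^2)$. A median of means therefore estimates $J$ within a factor of $2$. In both cases we also have
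\[
|\theta-\langle\widetilde P,A-I\rangle|\le\|A-I\|^2\|P\|_F^2\le1/2 .
\]

In the first case, $|\langle\widetilde P,A-I\rangle|\le2\delta\|P\|_F\le1/2$. Thus $J\in[\alpha^2/2,2]$, and the test is passed. In the second case, $\widetilde P$ commutes with $E$ and $P/2\preceq\widetilde P\preceq P$, so $|\langle\widetilde P,E\rangle|\ge b/2$ and $|\theta|\ge b/2-1$. Thus $J\ge32$ or $J\le\alpha^2/32$, and the test is failed.

Let $\widehat\Sigma$ be any candidate that passes all its tests. It satisfies \eqref{eq:pass} and $\|A-I\|_F\le\eps/2+2\delta$. Hence $\|A^{-1}-I\|_F\le\eps$, which means that $\widehat\Sigma$ is $\eps$-accurate.

\medskip\noindent{\bf Selecting the means.} Whiten by $\widehat\Sigma$. Put $\ell=\lfloor1/\alpha\rfloor+1$ and $\zeta=(\ell\alpha-1)/(5\ell)>0$. For each $\ell$-tuple of candidate vectors at pairwise distance at least $\eps/2$, choose a unit vector $u$ along which their projections are at least $s=\eps/(4\ell^3)$ apart. A uniformly random unit vector in the span of their differences works with probability at least $1/2$.

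Choose $R''=O_\alpha(1/\eps)$, independently of $c_1$ and $c_2$, so that $\widehat\phi_{R''}(y)\le\zeta$ for $|y|\ge s/2$. Define $F(m,u)=\E\widehat\phi_{R''}(u\cdot(M-m))$. By \eqref{eq:pass}, the observable quantity
\[
\int\phi_{R''}(\tau)\,e^{\tau^2/2}\,\E\cos\big(\tau u\cdot(X-m)\big)\,d\tau
\]
differs from $F(m,u)$ by at most $e^{3\xi R''^2/2}-1\le\zeta/2$. We can therefore estimate $F(m,u)$ to error $\zeta$ for all candidates $m$ and all chosen $u$. Discard $m$ if any of its estimates is below $\alpha-2\zeta$.

The atom of $M$ gives $F(\mu_*,u)\ge\alpha-\zeta$, so $\mu_*$ survives. Suppose that $\ell$ survivors $m_i$ were pairwise at least $\eps/2$ apart. For their chosen direction,
\[
1+2\ell\zeta=\ell(\alpha-3\zeta)\le\sum_iF(m_i,u)\le1+\ell\zeta,
\]
because $u\cdot M$ is at distance less than $s/2$ from at most one $u\cdot m_i$. This is a contradiction. A maximal $\eps/2$-separated set of survivors therefore has at most $\lfloor1/\alpha\rfloor$ elements. One of them is within $\eps/2$ of $\mu_*$ and hence is $\eps$-accurate. A union bound over the at most $dn^C$ statistics gives the stated sample size. \done

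\section{Proof of Theorem~\ref{th:scatter}}\label{app:scatter}

The assumption on $\gamma$ gives $1/d\le\beta\le1$ and $\beta^2d\le L$. We prove by induction that $S\succeq\Sigma$. Put $A=S^{-1/2}\Sigma S^{-1/2}\preceq I$ and $\Phi=\log\det S-\log\det\Sigma\ge0$.

\medskip\noindent{\bf The weighted second moment.} Set $(z,G)=(\mu,0)$ for a clean example. Conditional on the latent variables of a pair, $Y\sim\N(m,B)$ for some $m$, where
\[
B=A+S^{-1/2}\Sigma^{1/2}\bar G\Sigma^{1/2}S^{-1/2}\preceq2I,\qquad\bar G=(G+G')/2 .
\]
By \eqref{eq:laplace}, the conditional mean of $\omega$ is $\det(I+\beta A)^{-1/2}e^{-R}$, where
\[
R=\frac12\log\frac{\det(I+\beta B)}{\det(I+\beta A)}+\frac\beta2m^\top(I+\beta B)^{-1}m\ \ge0 .
\]
Clean pairs have $R=0$, so $\E e^{-R}\ge\alpha^2$. The conditional weighted second moment of $Y$ is $A(I+\beta A)^{-1}+\Xi$, where
\[
\Xi=B(I+\beta B)^{-1}-A(I+\beta A)^{-1}+(I+\beta B)^{-1}mm^\top(I+\beta B)^{-1}\succeq0 .
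\]
The ordered eigenvalues of $B$ dominate those of $A$, and the derivative of $x/(1+\beta x)$ is at most that of $\beta^{-1}\log(1+\beta x)$. Hence $\tr\Xi\le2R/\beta$. Therefore
\[
\frac{\E[\omega YY^\top]}{\E\omega}=A(I+\beta A)^{-1}+E,\qquad E\succeq0,\qquad\tr E\le\frac2\beta\,\frac{\E[Re^{-R}]}{\E e^{-R}} .
\]

\noindent{\bf The contribution of outliers.} We claim that
\begin{equation}\label{eq:excess}
2\tr E\le\tfrac14\tr(I-A)+\eta d .
\end{equation}
Nonnegativity of relative entropy gives $\E[Re^{-R}]/\E e^{-R}\le-\log\E e^{-R}\le2L$. Thus $2\tr E\le8L/\beta=\gamma d/16$. This proves \eqref{eq:excess} when $\tr(I-A)\ge\gamma d/4$.

Otherwise, every pair containing an outlier has
\[
\tr(B-A)=\tr(\Sigma^{1/2}S^{-1}\Sigma^{1/2}\bar G)\ge\tr\bar G-\tr(I-A)\ge\gamma d/4 .
\]
The derivative of $\log(1+\beta x)$ is at least $\beta/3$ on $[0,2]$, so such pairs satisfy
\begin{equation}\label{eq:suppressed}
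R\ge\beta\gamma d/24\ge5L .
\end{equation}
Since $xe^{-x}$ decreases for $x\ge1$, we obtain $2\tr E\le(\gamma d/6)\alpha^{-2}e^{-5L}\le\eta d$. This proves \eqref{eq:excess}.

\medskip\noindent{\bf Sampling error.} Repeat the conditional calculation with $2\beta$ in place of $\beta$, and call the resulting exponent $R'$. The law reweighted by $\omega^2$ is Gaussian with $\E\|Y\|^2\le d+R'/\beta$, and hence with $\E\|Y\|^4\le3(d+R'/\beta)^2$. Using $1/\beta\le d$ and \eqref{eq:relvar}, we get
\[
\frac{\E[\omega^2(1+\|Y\|^4)]}{(\E\omega)^2}\le O(d^2)\,\alpha^{-4}e^{\beta^2d/2}\le O(d^2)\,\alpha^{-4}e^{L/2}.
\]
By Chebyshev's inequality, polynomially many pairs suffice to estimate the weighted second moment to operator error $\eta/2$ in every iteration, with overall probability at least $0.95$.

\medskip\noindent{\bf Convergence.} Let $f(a)=(1+\beta)a/(1+\beta a)$. On $[0,1]$ we have $f(a)\ge a$ and $1-f(a)\ge(1-a)/2$. The next iterate $S_+$ satisfies
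\[
f(A)\preceq S^{-1/2}S_+S^{-1/2}\preceq f(A)+2E+2\eta I .
\]
The left inequality gives $S_+\succeq\Sigma$ and completes the induction. The right inequality, together with $\log x\le x-1$ and \eqref{eq:excess}, gives
\[
\Phi_+\le\Phi-\tfrac14\tr(I-A)+3\eta d\le\Phi-\tfrac14(1-e^{-\Phi})+0.03\eps .
\]
The last step uses $\tr(I-A)\ge1-\det A$. The final expression is increasing in $\Phi$, and it is at most $\Phi-0.09\min(\Phi,1)$ when $\Phi\ge\eps/2$. Initially $\Phi\le2d\log\Lambda$. Hence $\Phi\le\eps/2$ after the prescribed number of iterations. Since $S\succeq\Sigma$, this implies
\[
\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_F\le\tr(\Sigma^{-1}S-I)\le e^\Phi-1\le\eps .
\]

\noindent{\bf The mean.} For the final $S$ we have $\tr(I-A)\le\Phi<\gamma d/4$. By \eqref{eq:suppressed}, pairs containing an outlier have weighted mass at most $\alpha^{-2}e^{-5L}\le\eps/(32d)$. For clean pairs, $S^{-1/2}(X+X')/2$ is independent of $Y$ and has law $\N(S^{-1/2}\mu,A/2)$.

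Put $h=\eps/(2\sqrt d)$. In each coordinate, the weighted mass lying more than $h$ above the clean mean is at most $1/2-h/4$, and the same holds below the mean. The variance bound above lets us estimate these $2d$ masses to error $h/8$ with polynomially many pairs, with probability $0.95$. Every weighted median is then within $h$ of its target. Thus $\|S^{-1/2}(\widehat\mu-\mu)\|\le\eps/2$, and $S\preceq2\Sigma$ shows that $\widehat\mu$ is $\eps$-accurate. \done

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We use the following result (\citealp{dks2017}; see \citealp[Chapter~8]{dkbook}, for this testing form). Let $Q$ be a fixed law on $\R$ that matches the first $m$ moments of $\N(0,1)$ and has finite $\chi^2$-divergence from it. For a unit vector $v$, let $P_v$ have law $Q$ along $v$ and be independently standard Gaussian on $v^\perp$. For large $d$, any SQ algorithm that distinguishes $\N(0,I)$ from every $P_v$ with probability $2/3$ needs $\exp(d^{\Omega(1)})$ queries or tolerance $d^{-\Omega(m)}$.

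It suffices to treat $\gamma=d^{-1/2-c}$, since surplus variance can be absorbed into the centers. Put $r=\lfloor1/(81\alpha^2)\rfloor\ge1$.

\medskip\noindent{\bf Hiding the shifts.} Let $\nu$ be the Gauss quadrature rule for $\N(0,1/2)$ with $2r+1$ nodes. It matches $4r+1$ moments. Its weight at $0$ is $1/\sum_{j\le2r}h_j(0)^2$, which is at least $1/(3\sqrt r)$ by \eqref{eq:christoffel}. The quoted result applies to $Q=\nu*\N(0,1/2)$. With $\Sigma_v=I-vv^\top/2$, the law $P_v$ is the mixture of $\N(av,\Sigma_v)$ over $a\sim\nu$.

\medskip\noindent{\bf Hiding the scatter.} Let $s_j=4^{j-1}\gamma$ for $1\le j\le r+1$. Lagrange interpolation gives $p(0)=\sum_j\lambda_jp(s_j)$ for every polynomial $p$ of degree at most $r$, where
\[
|\lambda_j|=\prod_{i>j}\frac1{1-4^{j-i}}\prod_{i<j}\frac1{4^{j-i}-1}\le\frac32\cdot3^{1-j}.
\]
Move the terms with negative coefficients to the left and normalize. This gives two probability laws $\rho_0,\rho_1$ with the same first $r$ moments. The law $\rho_0$ is supported on the $s_j$. The law $\rho_1$ is supported on $0$ and the $s_j$, with $\rho_1(0)\ge1/3$.

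For $\Sigma\in\{I,\Sigma_v\}$, let $D_s$ be the density of $\N(0,\Sigma+sI)$ relative to $\N(0,\Sigma)$. In $L^2(\N(0,\Sigma))$,
\[
\langle D_s,D_{s'}\rangle=\det(I-ss'\Sigma^{-2})^{-1/2}=\sum_{j\ge0}b_j(ss')^j .
\]
The coefficients are nonnegative, and evaluating the series at $1/(8d)$ gives $b_j\le2(8d)^j$. Therefore
\begin{equation}\label{eq:close}
\Big\|\int D_s\,d(\rho_1-\rho_0)(s)\Big\|^2\le2\sum_{j>r}(8d\,s_{r+1}^2)^j\le d^{-2cr}
\end{equation}
for large $d$. The two variance mixtures are thus within $d^{-cr}$ in $L^1$.

\medskip\noindent{\bf The reduction.} Define two kinds of instances.
\begin{itemize}
\item For $\mathcal I_0$, draw $s\sim\rho_1$ and output a sample of $\N(0,I+sI)$.
\item For $\mathcal I_v$, draw $a\sim\nu$. Draw $s\sim\rho_1$ if $a=0$, and $s\sim\rho_0$ otherwise. Output a sample of $\N(av,\Sigma_v+sI)$.
\end{itemize}
Call an example clean when $s=0$, which has probability at least $1/(9\sqrt r)\ge\alpha$. Every other example has $s\ge\gamma$, and so has covariance at least $1+\gamma$ times the clean covariance. Both kinds of instances therefore satisfy ($\mathcal A1$)--($\mathcal A3$) with $\Lambda=2$ and $G=\gamma I$. A $\frac15$-accurate covariance has smallest eigenvalue at least $4/5$ on $\mathcal I_0$ and at most $3/5$ on $\mathcal I_v$, so it distinguishes them.

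Consider the channel that draws $s\sim\rho_0$ and adds $\N(0,sI)$ to its input. It does not depend on $v$. By \eqref{eq:close}, it maps $\N(0,I)$ and $P_v$ to within $L^1$ distance $d^{-cr}$ of $\mathcal I_0$ and $\mathcal I_v$, respectively. A query of tolerance $\tau\ge2d^{-cr}$ to our instances can thus be answered by one query of tolerance $\tau/2$ to $\N(0,I)$ or $P_v$. The quoted result, with $m=4r+1$, now gives Theorem~\ref{th:lower}. \done

\end{document}
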